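# Optimal Aggregation of Spectral Density Estimators under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the price, in mean integrated squared error, of using $n$ observations to combine $M$ arbitrary spectral density estimators. For series with $q\ge4$ moments and strong mixing rate $k^{-c}$, $c>2$, the answer is governed by $a=c(1-4/q)$. If $a>2$, a procedure with no tuning constants and no buffer zone matches the best candidate up to $O(\log M/n)$ and the best linear combination up to $O(M/n)$. If $a<2$, every procedure pays an additional price, which depends on the bandwidth but not on $M$. Our upper and lower bounds agree for every $M$ and every bandwidth, apart from a logarithm when $a\in\{1,2\}$. The main tool shows that sample autocovariances obey the maximal inequalities of Gaussian white noise, up to an error of small norm. We also obtain the minimax integrated risk over these mixing classes.

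Keywords: Aggregation, Oracle inequality, Spectral analysis, Strong mixing

## Introduction

Let $(X_t)$ be a strictly stationary real time series with mean zero, autocovariances $\gamma(k)$, strong mixing coefficients $\alpha(k)$ and spectral density

$$p(\lambda):=\frac1{2\pi}\sum_{k=-\infty}^{\infty}\gamma(k)e^{-ik\lambda}.$$

Write $\|\cdot\|$ for the norm of $L_2[-\pi,\pi]$ and $R_n(\hat p,p):=E\|\hat p-p\|^2$. Suppose that training data have produced candidates $\hat p_1,\dots,\hat p_M$, $M\ge2$. They have *bandwidth* $b\ge1$ if they are trigonometric polynomials of degree at most $b$. The value $b=\infty$ allows any estimators, such as autoregressive, wavelet or multitaper ones.

Let $\mathcal C$ be the set of candidates (*selection*), their convex hull (*convex aggregation*), or their span (*linear aggregation*). Put $\psi:=\log M$ in the first case and $\psi:=M$ in the other two. Using $n$ further observations, we want an estimator with

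$$R_n(\hat p,p)\le E\inf_{g\in\mathcal C}\|g-p\|^2+\Delta \tag{1}$$

and $\Delta$ as small as possible.

Chang and Politis (2014) posed the linear problem for lag window candidates. Assuming four moments and $\alpha(k)=O(k^{-c})$ with $c>2$, they stated a remainder of order $bM/n$. They found that its growth in $M$ leaves room for very few candidates in moderate samples. They closed by suggesting that a logarithmic dependence, as in Yang (2000), might be possible.

We settle that question and find the optimal remainder in all three problems. For $c>2$ and $4\le q\le\infty$, let $\mathcal P(c,q)$ be the class of series with $\alpha(k)\le k^{-c}$ and $E|X_0|^q\le1$ (or $|X_0|\le1$ if $q=\infty$). Put

$$a:=c(1-4/q),\qquad B:=\lfloor n^{1/(c+1)}\rfloor,\qquad \tau^*:=\max_{1\le \ell\le B}\min(\ell,b)\,\ell^{1-a}.$$

For $a\notin\{1,2\}$, the optimal remainder over $\mathcal P(c,q)$ is

$$\Delta\asymp\frac{\min\{\psi,\ b,\ n^{1/(2c+1)}\}+\tau^*}{n}. \tag{2}$$

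Thus the number of candidates and the bandwidth never multiply. For $a>2$ we have $\tau^*=1$, and $\log M/n$ is attainable. For $a<2$ and unrestricted bandwidth, choosing between two candidates already costs polynomially more than $1/n$.

Optimal rates of aggregation for independent data go back to Nemirovski (2000) and Tsybakov (2003). Yang (2000) and Rigollet and Tsybakov (2007) treated probability densities. The closest spectral result is that of Butucea et al. (2017), who obtained a $\log M/n$ remainder in Kullback–Leibler loss. They require a Gaussian series, nonrandom candidates, and Sobolev smoothness of all the log-densities. The model selection bounds of Comte (2001) and the white noise equivalence of Golubev et al. (2010) are also Gaussian. Neumann (1996) treated wavelet estimators for non-Gaussian series under bounds on cumulants of all orders.

Polynomial mixing gives only polynomial tail bounds, so a union bound cannot produce $\log M$. In fact, for general bounded statistics a maximal inequality with $\log M$ is false at every polynomial mixing rate (Proposition 2.2). We use instead the quadratic structure of sample autocovariances. Their error splits into a vector of small norm and a sum of three martingales whose conditional variance is controlled in all directions at once.

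Section 1 gives the procedure and proves (2). Section 2 draws consequences, and Section 3 concludes.

## 1. Theoretical Results

### 1.1. Aggregation Procedure

Index time so that the candidates are functions of $(X_t)_{t\le0}$ and the validation sample is $X_1,\dots,X_n$. No observations are left out between the two. For a cutoff $m\ge1$, put

$$\hat\gamma(k):=\frac1n\sum_{t=k+1}^nX_tX_{t-k},\qquad \tilde p(\lambda):=\frac1{2\pi}\sum_{|k|\le m}\hat\gamma(|k|)e^{-ik\lambda}.$$

The default cutoff is $m=\lfloor n^{1/3}\rfloor$.

Let $g_1$ be a point of $\mathcal C$ nearest to $\tilde p$. The aggregate $\hat p$ is a point nearest to $\tilde p$ in the union of the segments $[g_1,g]$, $g\in\mathcal C$. This is the star algorithm of Audibert (2007). For convex $\mathcal C$ it returns $g_1$. For the span of lag window candidates with $b\le m$, it is the Chang–Politis estimator without its buffer.

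### 1.2. Sample Autocovariances as White Noise

For a nonnegative variable $Y$, let $Q_Y(v):=\inf\{y\ge0:P(Y>y)\le v\}$. Put $Q:=Q_{|X_0|}$, $\alpha(0):=1$, and

$$\kappa(k):=\int_0^{\alpha(k)}Q^4(v)\,dv,\qquad \tau_m:=1+\sum_{k\ge0}\min(k+1,m)\,\kappa(k).$$

We use two assumptions, with $K\ge1$ and $c>2$:

- **(A1)** $EX_0^4\le K$ and $\alpha(k)\le Kk^{-c}$ for $k\ge1$.
- **(A2)** $\sum_{k\ge0}\kappa(k)\le K$.

Assumption (A2) is the condition of Doukhan et al. (1994) for the central limit theorem for $X_t^2$. Constants in $\lesssim$ depend only on $c$ and $K$, or on $c$ and $q$ when we work in $\mathcal P(c,q)$. We write $|\cdot|$ for Euclidean and Hilbert norms.

Two variables are *separated by $k$* if, for some $s$, one is a function of $(X_t)_{t\le s}$ and the other of $(X_t)_{t\ge s+k}$. Hilbert space valued variables separated by $k$ satisfy

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\int_0^{\alpha(k)}Q_{|U|}Q_{|V|} \tag{3}$$

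with an absolute constant $C$. This is due to Merlevède et al. (1997), extending Dehling and Philipp (1982) and Rio (1993). In particular $\gamma(k)^2\lesssim\alpha(k)\kappa(k)$, so (A1) gives $\sum|\gamma(k)|\lesssim1$.

Call a variable an *amplitude* if it is the constant $\gamma(0)^{1/2}$, or has the form $(\sum w_tX_t^2)^{1/2}$ with nonnegative weights summing to one. Every amplitude $\rho$ satisfies $\int_0^vQ_\rho^4\le\int_0^vQ^4$, by Jensen's inequality and subadditivity of $Y\mapsto\int_0^vQ_Y$. Bounding each of four amplitudes by their sum, we get from (3) that

$$|U|\le\rho_1\cdots\rho_j,\quad |V|\le\rho_{j+1}\cdots\rho_4\quad\Longrightarrow\quad|E\langle U,V\rangle-\langle EU,EV\rangle|\lesssim\kappa(k). \tag{4}$$

The first lemma shows that the non-Gaussian part of the covariance contributes at most $\tau_m$ to any subspace, whatever its dimension.

**Lemma 1.1.** *Assume (A1). For $L\ge1$, let $W\in\mathbb R^{m+1}$ have coordinates $W(k)=\sum_{t=1}^LX_tX_{t-k}$, $0\le k\le m$. Every orthogonal projection $P$ satisfies*

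$$E|P(W-EW)|^2\lesssim L(\operatorname{rank}P+\tau_m).$$

Proof: We have

$$\operatorname{Cov}(W(k),W(l))=G_{kl}+\sum_{t,t'=1}^L\operatorname{cum}(X_t,X_{t-k},X_{t'},X_{t'-l}),$$

where $G$ is the covariance matrix for a Gaussian series with the same $\gamma$. The variance formula for Gaussian quadratic forms gives $\|G\|_{\rm op}\le2L(\sum|\gamma(k)|)^2$. So $\operatorname{tr}(PG)\lesssim L\operatorname{rank}P$, and it remains to prove

$$\sum_{t\in\mathbb Z}\Big|\sum_{k,l}P_{kl}\operatorname{cum}(X_0,X_{-k},X_t,X_{t-l})\Big|\lesssim\tau_m. \tag{5}$$

Triples with $\max(|t|,k,l)<16$ contribute $O(1)$. Group the others by $\ell\le\max(|t|,k,l)<2\ell$, with $\ell$ a power of two. For fixed $\ell$ and $t$, the admissible pairs $(k,l)$ form at most $256$ rectangles $I\times J$ with $|I|,|J|\le\min(\ell/8,m+1)$.

The four sets of times $\{0\}$, $-I$, $\{t\}$, $t-J$ span a range of at least $\ell$ and have total length at most $\ell/4$. Hence a gap of length at least $\ell/4$ splits them into two nonempty groups. Put $U=(X_{-k})_{k\in I}$ and $V=P_{I\times J}(X_{t-l})_{l\in J}$, where the submatrix has operator norm at most one. The sum over the rectangle equals

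$$E[X_0X_t\langle U,V\rangle]-E[X_0X_t]\,E\langle U,V\rangle-\langle EX_0U,EX_tV\rangle-\langle EX_tU,EX_0V\rangle.$$

If the gap isolates one of the four centered variables, the first term is a covariance across the gap. If it splits them two and two, the first term minus the pairing that respects the split is such a covariance. Every remaining pairing contains a covariance across the gap.

By (4), the rectangle therefore contributes $\lesssim\min(\ell,m)\kappa(\ell/4)$. There are at most $4\ell$ values of $t$, and summing over dyadic $\ell$ proves (5). □

The same argument shows that a fourth cumulant is $O(\kappa(j))$ if $j$ is the largest gap between its consecutive time points. The next lemma gives $W$ a fourth moment after a small modification, although $X_t$ need not have eight moments.

**Lemma 1.2.** *Assume (A1) and (A2), and put $\delta=(c-2)/4$. Let $L\ge m$ be a power of two, and let $W_i$ be $W$ shifted in time by $(i-1)L$. There are stationary sequences $W_i'$ and $W_i''$, functions of $(X_t)_{(i-2)L<t\le iL}$, such that $W_i=W_i'+W_i''$ and, for all $N\ge1$,*

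$$|W_i'|^2\lesssim L^{3+2\delta},\qquad E|W_i'-EW_i'|^4\lesssim L^4,\qquad E\Big|\sum_{i=1}^N(W_i''-EW_i'')\Big|^2\lesssim NL\tau_m.$$

Proof: Put lags $0$ and $1$ entirely into $W''$. By (4) and (A2), their variance per unit time is $O(1)$.

For a lag $k\ge2$, let $h$ be the power of two with $2h\le k<4h$. Cut time into consecutive intervals of length $h$. For such an interval $H$, the vectors $U=(X_t)_{t\in H}$ and $V=(X_{t-k})_{t\in H}$ are separated by $h$. With $y=2Kh^{1+\delta}$, write

$$\langle U,V\rangle=D'+D'',\qquad D':=\langle U,V\rangle\,1\{|U|^2\le y\}\,1\{|V|^2\le y\}.$$

Summing over the $L/h$ intervals in a block defines $W_i'(k)$ and $W_i''(k)$. The first claim follows from $|D'|\le y$. Terms that are $j>5$ intervals apart are separated by $(j-5)h$.

For the second claim, apply (3) to the fourth tensor powers of the truncated vectors. This replaces $U,V$ by independent copies at a cost $O(y^4\alpha(h))=O(h^2)$. Dropping the truncation afterwards gives

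$$ED'^4\le\sum_{t_1,\dots,t_4\in H}(EX_{t_1}X_{t_2}X_{t_3}X_{t_4})^2+O(h^2)\lesssim h^2+h\sum_{j<h}(j+1)^2\kappa(j)^2\lesssim h^2,$$

because $(j+1)\kappa(j)\le K$.

Now take four centered terms $D'$ with indices $i_1\le\dots\le i_4$, and let $j=\max(i_2-i_1,i_4-i_3)$. Their expected product is $O(h^2(j+1)^{-c})$, by Hölder's inequality for $j\le5$ and by (3) for $j>5$. At most $2(L/h)^2(j+1)$ ordered quadruples have a given $j$. Since $c>2$, we obtain $E(W_i'(k)-EW_i'(k))^4\lesssim L^2$. Minkowski's inequality over the lags gives the second claim.

For the third claim, apply (4) to second tensor powers:

$$E\langle U,V\rangle^21\{|U|^2>y\}\lesssim E|U|^21\{|U|^2>y\}+h^2\kappa(h).$$

Here we used that the covariance matrix of $V$ has bounded operator norm. As $y\ge2E|U|^2$, the first term on the right is at most $4\operatorname{Var}(|U|^2)/y\lesssim h^{-\delta}$. The same holds with $U,V$ interchanged, so $ED''^2\lesssim h^{-\delta}+h^2\kappa(h)$.

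By (4), terms $D''$ that are $j>5$ intervals apart have covariance $O(h^2\kappa((j-5)h))$. The variance per unit time at lag $k$ is thus

$$\lesssim h^{-1-\delta}+h\sum_{j\ge1}\kappa(jh)\lesssim h^{-1-\delta}+\sum_{j>h/2}\kappa(j).$$

Each dyadic $h\le m$ serves at most $2h$ lags, so the sum over lags is $O(\tau_m)$. □

We also need a martingale inequality that does not depend on the dimension.

**Lemma 1.3.** *Let $S=\sum_id_i$ be a finite sum of vector martingale differences for a filtration $(\mathcal F_i)$. Put $V=\|\sum_iE[d_id_i^\top\mid\mathcal F_{i-1}]\|_{\rm op}$. Suppose that $\sum_iE|d_i|^4\le1$ and $EV^r\le1$ for some $r>1$. If $u_1,u_2,\dots$ are $\mathcal F_0$-measurable and $|u_j|\le1$, then*

$$E\sup_j\frac{\langle S,u_j\rangle^2}{\log(j+1)}\le C_r.$$

Proof: For $x=1,2,4,\dots$, let $S^x$ be the sum of the conditionally centered variables $d_i1\{|d_i|^2\le1/x\}$. By orthogonality,

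$$E\sum_x\frac{|S-S^x|^2}{x}\le\sum_iE\Big[|d_i|^2\sum_x\frac{1\{1/x<|d_i|^2\}}{x}\Big]\le2\sum_iE|d_i|^4\le2. \tag{6}$$

The increments of $S^x$ have norm at most $2/\sqrt x$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the usual exponential supermartingale gives

$$E\exp(\theta\langle S^x,u_j\rangle-\theta^2V)\le1\qquad\text{for }|\theta|\le\sqrt x/2.$$

Let $x_j$ be the least such $x$ with $x\ge\log(j+1)$. Then

$$Z:=\sum_{j,l\ge1}\sum_\pm j^{-2}2^{-l}\exp\big(\pm2^{-l}\sqrt{x_j}\langle S^{x_j},u_j\rangle-4^{-l}x_jV\big)$$

has $EZ\le4$. For all $j$ and $l$ simultaneously,

$$|\langle S^{x_j},u_j\rangle|/\sqrt{x_j}\le2^{-l}V+2^l(\log^+Z+l+2).$$

Choose the least $l\ge1$ with $4^l\ge V$. The right side is then at most $C\sqrt{1+V}\,\{\log^+Z+\log(2+V)\}$. Its second moment is bounded by Hölder's inequality, because $\log^+Z$ has bounded moments of every order. Combine this with (6). □

From now on $\hat\gamma-\gamma$ denotes the vector of errors at lags $0,\dots,m$.

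**Theorem 1.1.** *Assume (A1), (A2) and $m\le n^{1/3}$. There is a decomposition $\hat\gamma-\gamma=\xi+e$ with $E|e|^2\lesssim\tau_m/n$ and the following property. For all vectors $u_1,u_2,\dots$ of norm at most one that are functions of $(X_t)_{t\le0}$,*

$$E\sup_j\frac{\langle\xi,u_j\rangle^2}{\log(j+1)}\lesssim\frac1n.$$

Proof: Let $L$ be the power of two in $[n^{1/3},2n^{1/3})$, and let $N=\lfloor n/L\rfloor$. We remove from $n(\hat\gamma-\gamma)$ four vectors of mean square norm $O(n\tau_m)$. Their sum is $ne$. Sums over $i$ run from $3$ to $N$.

The first vector is the edge term $n(\hat\gamma-\gamma)-\sum_i(W_i-EW_i)$. Each of its coordinates has $O(L)$ summands, so its mean square norm is $O(mL^2)=O(n)$. The second is $\sum_i(W_i''-EW_i'')$, which Lemma 1.2 controls.

This leaves $\sum_iY_i$, where $Y_i=W_i'-EW_i'$. We have $|Y_i|^2\le R^2:=CL^{3+2\delta}$. Since $c=2+4\delta$,

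$$R^2\alpha(jL)\lesssim Lj^{-c}\qquad(j\ge1). \tag{7}$$

Let $\Sigma=\operatorname{Cov}(Y_i)$. Lemmas 1.1 and 1.2 give $\operatorname{tr}(P\Sigma)\le C_1L(\operatorname{rank}P+\tau_m)$ for every projection $P$. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $2C_1L$. Then $C_1L\operatorname{rank}P\le\operatorname{tr}(P\Sigma)/2$, so $\operatorname{tr}(P\Sigma)\le2C_1L\tau_m$. By (3) and (7), the third vector $\sum_iPY_i$ has mean square norm $O(NL\tau_m)$.

Put $\eta_i=Y_i-PY_i$ and $\mathcal G_i=\sigma(X_t:t\le iL)$. For $j\ge3$, (3) and (7) give

$$E\big|E[\eta_i\mid\mathcal G_{i-j}]\big|^2=E\big\langle E[\eta_i\mid\mathcal G_{i-j}],\eta_i\big\rangle\lesssim Lj^{-c}.$$

The fourth vector is

$$\sum_iE[\eta_i\mid\mathcal G_{i-3}]=\sum_{j\ge3}\sum_i\big(E[\eta_i\mid\mathcal G_{i-j}]-E[\eta_i\mid\mathcal G_{i-j-1}]\big).$$

For each $j$, the inner sum has orthogonal terms. The root mean square norm of the whole is therefore $\lesssim\sqrt{NL}\sum_jj^{-c/2}\lesssim\sqrt n$.

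What remains is $n\xi=\sum_id_i$, with $d_i=\eta_i-E[\eta_i\mid\mathcal G_{i-3}]$. Splitting $i$ modulo $3$ gives three martingales, whose initial $\sigma$-fields all contain $\mathcal G_0$. By Lemma 1.2,

$$\sum_iE|d_i|^4\lesssim NL^4\lesssim n^2.$$

Let $H_i=E[\eta_i\eta_i^\top\mid\mathcal G_{i-3}]-E\eta_i\eta_i^\top$, with Hilbert–Schmidt norm $|H_i|\le2R^2$. The conditional covariance of $d_i$ has operator norm at most $2C_1L+|H_i|$. Applying (3) to $H_i/|H_i|$ (zero if $H_i=0$) and $\eta_i\eta_i^\top$ gives $E|H_i|\lesssim R^2L^{-c}$. With $r=c/(2+2\delta)>1$, it follows that

$$(E|H_i|^r)^{1/r}\lesssim R^2L^{-c/r}\lesssim L.$$

Each of the three martingales therefore has $(EV^r)^{1/r}\lesssim n$. Divide each by a large constant times $\sqrt n$ and apply Lemma 1.3. □

**Remark.** For a bounded set $T\subset\mathbb R^{m+1}$ and a standard normal vector $G$, put $w(T)=E\sup_{t\in T}|\langle G,t\rangle|$. By Talagrand (2014, Section 2.4), $T$ lies in the closed convex hull of $0$ and a sequence $t_j$ with $|t_j|\le Cw(T)/\sqrt{\log(j+1)}$. Theorem 1.1 thus gives, for every such $T$,

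$$E\sup_{t\in T}\langle\hat\gamma-\gamma,t\rangle^2\lesssim\frac{w(T)^2+\tau_m\sup_{t\in T}|t|^2}{n}.$$

### 1.3. Performance Bounds

**Theorem 1.2.** *Assume (A1) and (A2). Let the candidates have bandwidth $b\le\infty$, and let $\min(b,B)\le m\le n^{1/3}$. The aggregate of Section 1.1 satisfies*

$$R_n(\hat p,p)\le E\inf_{g\in\mathcal C}\|g-p\|^2+C\,\frac{\psi+\tau_m}{n},$$

*where $C$ depends only on $c$ and $K$. If $\sum_kk\kappa(k)<\infty$, the default cutoff gives a remainder $O(\psi/n)$.*

Proof: We start with a form of the geometric inequality of Liang et al. (2015). Put $d(f)=\|f-\tilde p\|^2$ and fix $g\in\mathcal C$, so that $d(g_1)\le d(g)$. Comparing $\hat p$ with the midpoint of $[g_1,g]$ gives $\|g-g_1\|^2\le4(d(g)-d(\hat p))$. Also, $\hat p$ is the projection of $\tilde p$ on a segment containing $g_1$, so $\|g_1-\hat p\|^2\le d(g)-d(\hat p)$. Hence $\|\hat p-g\|^2\le9(d(g)-d(\hat p))$, and

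$$\|\hat p-p\|^2-\|g-p\|^2\le2\langle\tilde p-p,\hat p-g\rangle-\tfrac19\|\hat p-g\|^2\le9\langle\tilde p-p,u\rangle^2, \tag{8}$$

where $u$ is the unit vector along $\hat p-g$.

The lags up to $m$ contribute $\langle\xi+e,Au\rangle$ to $\langle\tilde p-p,u\rangle$. Here $A$ is a fixed linear map, and $|Au|\le\|u\|$ by Bessel's inequality. Higher lags contribute only if $b>m$, in which case $m\ge B$. The square of their contribution is then

$$\lesssim\sum_{k>m}\gamma(k)^2\lesssim m^{-c}\sum_{k>m}\kappa(k)\le m^{-c-1}\tau_m\lesssim\tau_m/n.$$

For selection, $u$ lies in the span of at most three candidates. In the other two problems it lies in the span of all $M$. Take $1/2$-nets of the unit spheres of these subspaces. They depend only on the training data and have $\exp(O(\psi))$ points in total. The supremum of $|\langle\xi,Au\rangle|$ over the spheres is at most twice its maximum over the nets. Theorem 1.1 now bounds the expected supremum of the right side of (8) by $C(\psi+\tau_m)/n$. □

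**Remark.** The remainder $O(\psi/n)$ applies to finitely dependent series with four moments, and to exponentially mixing series with $4+\epsilon$ moments. It also applies to $\mathcal P(c,q)$ when $a>2$, because Hölder's inequality gives $\kappa(k)\le k^{-a}$ on that class.

### 1.4. The Optimal Remainder

Following Tsybakov (2003), define

$$\Delta_n(M,b):=\sup_{p_1,\dots,p_M}\ \inf_{\hat p}\ \sup_{X\in\mathcal P(c,q)}\Big\{R_n(\hat p,p)-\inf_{g\in\mathcal C}\|g-p\|^2\Big\}.$$

The candidates here are nonrandom with bandwidth $b$, and the infimum is over all estimators based on $X_1,\dots,X_n$.

**Theorem 1.3.** *Let $c>2$, $4\le q\le\infty$ and $a\notin\{1,2\}$. In each of the three problems, for all $n,M\ge2$ and $1\le b\le\infty$,*

$$\Delta_n(M,b)\asymp\frac{\min\{\psi,\ b,\ n^{1/(2c+1)}\}+\tau^*}{n}.$$

*For $a\in\{1,2\}$ the lower bound is unchanged, and the upper bound holds with $\tau^*\log n$ in place of $\tau^*$. The upper bounds also hold in the form (1) for trained candidates.*

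Proof: Steps 1–3 prove the upper bound. We may take $n$ large there, since $\|p\|\lesssim1$. Put $m=\min(b,B)$, and let $\Pi_m$ be the projection onto trigonometric polynomials of degree at most $m$. An estimator of degree at most $m$ satisfies (1) with

$$\Delta=E\|\hat p-\Pi_mp\|^2+\|\Pi_bp-\Pi_mp\|^2. \tag{9}$$

The last term vanishes unless $b>B$. In that case it is $\lesssim\sum_{k>B}k^{-c-a}\lesssim B^{2-a}/n\le\tau^*/n$.

*Step 1: the case $a\le1$.* Compute $\tilde p$ from $X_t'=X_t1\{|X_t|\le B^{c/q}\}$. Each expected lagged product changes by at most $2EX_0^21\{|X_0|>B^{c/q}\}$. The square of this change is $\lesssim B^{-c-a}\asymp B^{1-a}/n$.

The centered series $X'-EX'$ satisfies (A1) and has $\kappa(k)\lesssim\min(k^{-a},B^{c-a}k^{-c})$. Its value of $\tau_m$ is therefore $O(mB^{1-a})$ if $a<1$, and $O(m\log(2B/m))$ if $a=1$. Centering changes each sample autocovariance by a term of variance $O(1/n)$. The missing edge products cost $O(m^3/n^2)$ in total. Lemma 1.1, with $P$ the identity, and (9) give the claim, since $\tau^*=mB^{1-a}\ge m$.

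*Step 2: the case $a>1$, first two terms of the minimum.* Now $\tau_m\lesssim\tau^*$, except that $\tau_m\lesssim\log(2m)$ when $a=2$. Theorem 1.2 gives the remainder $C(\psi+\tau_m)/n$. By Lemma 1.1 and (9), $\tilde p$ itself gives $C(m+\tau_m+\tau^*)/n$, and $m\le b$.

*Step 3: the case $a>1$, third term.* We split $p$ into a part that lies in a set of small entropy and a part that can be estimated directly. For each power of two $h$, put

$$Z_j(\lambda)=h^{-1/2}\sum_{t=1}^hX_{jh+t}e^{-it\lambda},\qquad\rho_j^2=\frac1h\sum_{t=1}^hX_{jh+t}^2.$$

Then $e^{idh\lambda}EZ_0\overline{Z_d}=\sum_k(1-|k/h-d|)_+\gamma(k)e^{ik\lambda}$. Telescoping the trapezoidal windows of Politis and Romano (1995) gives

$$2\pi p(\lambda)=\gamma(0)+2\gamma(1)\cos\lambda+\sum_h\operatorname{Re}\big\{2e^{2ih\lambda}EZ_0\overline{Z_2}+e^{3ih\lambda}EZ_0\overline{Z_3}\big\}. \tag{10}$$

Scale $h$ involves only lags in $(h,4h)$, so only the scales $h<m$ affect $\Pi_mp$.

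Put $Z_j'=Z_j1\{\rho_j^2\le2\}$, $Z_j''=Z_j-Z_j'$, and $G_j=Z_j\overline{Z_{j+d}}-Z_j'\overline{Z_{j+d}'}$ for $d=2,3$. Since $EZ_0'=-EZ_0''$,

$$EZ_0\overline{Z_d}=\operatorname{Cov}(Z_0',Z_d')+|EZ_0''|^2+EG_0. \tag{11}$$

Apply (3) in $L_2$ to $\phi Z_0'$ and $Z_d'$, for arbitrary $|\phi|\le1$. This shows that the first term of (11) has $L_1$ norm $O(h^{-c})$. Let $p'$ be the contribution of these terms to $p$, over $h<m$. It is a sum over dyadic $h$ of polynomials of degree below $4h$ and $L_1$ norm $O(h^{-c})$. So it lies in a fixed ball of the Besov space $B^c_{1,\infty}$. That ball has an $\epsilon$-net in $L_2$ with $\exp(O(\epsilon^{-1/c}))$ points (Edmunds and Triebel, 1996, Section 3.3).

We estimate the other two terms of (11) by averaging over the blocks in the sample, of which there are about $n/h$. Note that

$$E\rho_0^21\{\rho_0^2>2\}\lesssim\operatorname{Var}(\rho_0^2)\lesssim1/h,\qquad \sup_\lambda E|Z_0(\lambda)|^2\lesssim1.$$

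By (3), the average of the $Z_j''$ has mean squared $L_2$ error

$$\lesssim\frac hn\Big(\frac1h+\sum_{j\ge1}(jh)^{-c/2}\Big)\lesssim\frac1n.$$

The function $|EZ_0''|$ is bounded by a known constant. Clipping the modulus of the average at that constant and squaring therefore estimates $|EZ_0''|^2$ with mean squared error $O(1/n)$.

Next, $\||Z_j|^2\|\lesssim\sqrt h\,\rho_j^2$ and

$$\|G_0\|^2\le\langle|Z_0|^2,|Z_d|^2\rangle\,\big(1\{\rho_0^2>2\}+1\{\rho_d^2>2\}\big).$$

So (4) gives $E\|G_0\|^2\lesssim1/h+h^{1-a}$. As $\|G_j\|\lesssim\sqrt h\,\rho_j\rho_{j+d}$, it also bounds the covariance of $G_0$ and $G_j$ by $Ch(jh)^{-a}$ for $j\ge5$. The average of the $G_j$ thus has mean squared error $O((1+h^{2-a})/n)$.

Let $p''$ collect these two terms over $h<m$, together with lags $0$ and $1$. Then $\Pi_mp=\Pi_m(p'+p'')$. Estimate lags $0$ and $1$ by $\hat\gamma$. By Minkowski's inequality, the resulting estimator $\hat p''$ satisfies

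$$E\|\hat p''-p''\|^2\lesssim(\log^2n+\tau^*)/n.$$

Apply $\Pi_m$ to the net. Let $\hat f$ be its point nearest to $\tilde p-\Pi_m\hat p''$, and let $f$ be its point nearest to $\Pi_mp'$. With $u$ the unit vector along $\hat f-f$, the choice of $\hat f$ gives

$$\|\hat f-f\|\le2\langle\tilde p-\Pi_m\hat p''-f,u\rangle\le2\big(\epsilon+\|\hat p''-p''\|+|\langle\tilde p-p,u\rangle|\big).$$

There are $\exp(O(\epsilon^{-1/c}))$ possible directions $u$, all of degree at most $m$. Take $\epsilon=n^{-c/(2c+1)}$ and apply Theorem 1.1. The estimator $\hat f+\Pi_m\hat p''$ is then within $C(n^{1/(2c+1)}+\tau^*)/n$ of $\Pi_mp$ in mean square. Now use (9).

*Step 4: the lower bound $\tau^*/n$.* In this step and the next, $\theta>0$ is a small constant depending on $c$. The true density always belongs to $\mathcal C$, so it suffices to bound the risk from below.

Fix an integer $\ell\le B$ and put $h=\min(\ell,b)$. Let $\chi_t$ be a stationary chain that, at each step, is redrawn from the Bernoulli$(v)$ law with probability $1/\ell$ and otherwise stays put. Independently, let $s_t$ be the sign of a moving sum of $h$ independent standard normal variables. Define

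$$X_t=\ell^{c/q}\chi_ts_t,\qquad v\in\{v_0,(1+\epsilon)v_0\},\quad v_0=\theta\ell^{-c},\quad\epsilon^2=\ell^{c+1}/n\le1. \tag{12}$$

The moment condition holds, and the chain has $\alpha_\chi(k)\le2ve^{-k/\ell}$. Mixing coefficients are subadditive over independent sequences (Bradley, 2005, Section 5), so $\alpha_X(k)\le\alpha_\chi(k)$ for $k\ge h$.

For $k<h$, note that $\chi$ vanishes on $(-h,0]$ outside an event of probability at most $2v$. When it vanishes there, the past of $X$ involves $s_t$ only for $t\le-h$. Hence $\alpha_X(k)\le\alpha_\chi(k)+4v$. In both cases $\alpha_X(k)\le Cve^{-k/\ell}\le k^{-c}$, so $X\in\mathcal P(c,q)$.

The autocovariances are

$$\gamma(k)=\ell^{2c/q}\big[v^2+v(1-v)(1-1/\ell)^k\big]\,\tfrac2\pi\arcsin\big((1-k/h)_+\big),\qquad k\ge0.$$

Both spectral densities have degree at most $b$, and we take them as candidates. For $k\le h/2$, the derivative of the bracket in $v$ is at least $1/2$. The squared distance between the two densities is therefore

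$$\gtrsim h(\ell^{2c/q}v_0\epsilon)^2=\theta^2h\ell^{1-a}/n.$$

Revealing the redraws can only increase the Kullback–Leibler divergence. So the divergence between the two samples is at most $(1+n/\ell)\cdot2v_0\epsilon^2\le4\theta$. Le Cam's two-point bound, maximized over $\ell$, gives $\Delta_n\gtrsim\tau^*/n$.

*Step 5: the remaining lower bound.* Put $h=\lfloor\frac14\min\{\psi,b,n^{1/(2c+1)}\}\rfloor$. Since $\tau^*\ge1$, we may assume $h\ge20$. Let

$$F(\lambda)=h^{-2}\Big|\sum_{t=1}^he^{it\lambda}\Big|^2,\qquad\lambda_j=2\pi j/h,\qquad J=\lfloor(h-1)/2\rfloor,\qquad\epsilon=\theta\sqrt{h/n}.$$

For $\omega\in\{0,1\}^J$ define

$$g_\omega(\lambda)=\epsilon\cos(h\lambda)\sum_{j=1}^J\omega_j\{F(\lambda-\lambda_j)+F(\lambda+\lambda_j)\}.$$

This is an even polynomial of degree below $2h$ with no constant term. The $h$ translates of $F$ sum to one, so $|g_\omega|\le\epsilon$. Also $g_\omega(\lambda_j)=\epsilon\omega_j$. Quadrature on $4h$ equally spaced points is exact for $(g_\omega-g_{\omega'})^2$, which gives

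$$\|g_\omega-g_{\omega'}\|^2\gtrsim\epsilon^2h^{-1}\sum_j|\omega_j-\omega_j'|. \tag{13}$$

Let $X_t$ be the sign of a Gaussian series with spectral density $(1+g_\omega)/2\pi$. For Gaussian series, the maximal correlation between past and future is attained by linear functions (Kolmogorov and Rozanov, 1960). Here it is at most $\epsilon/(1-\epsilon)$. Thus $\alpha_X(k)\le\epsilon\le(2h)^{-c}$ for all $k\ge1$, and $\alpha_X(k)=0$ for $k\ge2h$. So $X\in\mathcal P(c,q)$.

Taking signs maps each correlation $x$ to $\frac2\pi\arcsin x$. The resulting spectral densities $p_\omega$ therefore have degree below $2h$ and also satisfy (13). For selection, use all of them as candidates, which is possible since $2^J\le M$. For the other two problems, use the functions $\frac1{2\pi}\pm\frac1\pi\cos k\lambda$, $1\le k<2h$. Their convex hull contains every $p_\omega$, since $\sum_{k\ge1}|\gamma(k)|\le\sqrt{2h}\,\epsilon\le1$.

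The divergence of each Gaussian sample from the one with $\omega=0$ is at most $n\epsilon^2=\theta^2h$, and taking signs cannot increase it. The Varshamov–Gilbert bound supplies $2^{J/8}$ vectors $\omega$ at mutual Hamming distance at least $J/8$. Fano's lemma (Tsybakov, 2009, Chapter 2) now gives $\Delta_n\gtrsim h/n$. □

## 2. Consequences and Comparisons

Table 1 lists the three regimes.

| Regime | Additional price $\tau^*/n$ for $b\le B$ | For $b=\infty$ |
|---|---|---|
| $a>2$ | $1/n$ | $1/n$ |
| $1<a<2$ | $b^{2-a}/n$ | $n^{-(c+a-1)/(c+1)}$ |
| $0\le a<1$ | $b\,n^{-(c+a)/(c+1)}$ | $n^{-(c+a-1)/(c+1)}$ |

Table 1: Order of the price of dependence over $\mathcal P(c,q)$.

In the last row, the additional price dominates (2). Choosing between two candidates is then as hard as estimating all $b$ autocovariances. This row includes $q=4$, where the optimal remainder for fixed $b$ and $M$ is of order $n^{-c/(c+1)}$. So a remainder $O(bM/n)$ cannot hold uniformly under the polynomial mixing and moment assumptions of Chang and Politis (2014). In the first two rows, Theorem 1.2 improves on that remainder.

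The proof also identifies the best possible risk over the class. It shows why candidates other than lag window estimators should be allowed.

**Corollary 2.1.** *For all $c>2$ and $4\le q\le\infty$,*

$$\inf_{\hat p}\sup_{\mathcal P(c,q)}R_n(\hat p,p)\asymp n^{-2c/(2c+1)}+n^{-(c+a-1)/(c+1)}.$$

*Let $\hat p_w=\frac1{2\pi}\sum_{|k|<n}w_{|k|}\hat\gamma(|k|)e^{-ik\lambda}$, with arbitrary nonrandom real weights. If $a>1$, then*

$$\sup_{\mathcal P(c,q)}\inf_wR_n(\hat p_w,p)\gtrsim n^{-1+1/(c+a)}$$

*for large $n$. This exceeds the minimax risk by a power of $n$.*

Proof: Take $b=\infty$ and $M$ large in Theorem 1.3. The estimators of Steps 1 and 3 do not use the candidates, and Steps 4 and 5 bound the risk itself. No logarithm arises at $a=1$, because $m=B$. At $a=2$ it is absorbed by $n^{1/(2c+1)}$.

For the second claim, take (12) with $h=\ell=\lfloor n^{1/(c+a)}\rfloor$ and $v=v_0$. Average it with an independent sequence of fair signs. The result lies in $\mathcal P(c,q)$. For $1\le k\le\ell/2$ it has $\gamma(k)^2\gtrsim1/n$, and the products of the fair signs give $\operatorname{Var}\hat\gamma(k)\gtrsim1/n$. Since $|E\hat\gamma(k)|\le|\gamma(k)|$, every real $w_k$ satisfies

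$$E(w_k\hat\gamma(k)-\gamma(k))^2\ge\tfrac12\min\{\gamma(k)^2,\operatorname{Var}\hat\gamma(k)\}.$$

Summing over $k$ gives the bound. For $a>1$, the number $1/(c+a)$ exceeds both $1/(2c+1)$ and $(2-a)/(c+1)$. □

For bounded series these are the nonlinear and linear rates of Donoho and Johnstone (1998) for $B^c_{1,\infty}$. Here they follow from the mixing rate alone.

Finally, Theorem 1.1 has no analogue for general bounded statistics.

**Proposition 2.2.** *Let $c>2$, $C_0=(2c+2)/\log2$ and $\log M\ge C_0\log^2n$. There is a stationary sequence in $\{0,1\}^M$ with $\alpha(k)\le k^{-c}$ and the following properties. Its coordinates have a common mean $\mu<1$ that depends only on $c$. With probability at least $1/2$, some coordinate equals one at all times $1,\dots,n$.*

Proof: Put $w(l)=\exp(-C_0\log^2l)$. For each coordinate and each finite integer interval $I$, place an independent Poisson number of copies of $I$, with mean $w(|I|)$. A coordinate equals one at the times covered by its intervals. Then $\mu=1-\exp(-\sum_llw(l))$. The interval $[1,n]$ occurs in some coordinate with probability $1-e^{-Mw(n)}\ge1/2$.

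The past and future are functions of the nonempty traces of the intervals on $(-\infty,0]$ and on $[k,\infty)$. Let $T$ be the contraction that pairs $L_2$ functions of the two traces under the Poisson intensity. On the $j$th Wiener–Itô chaos, the covariance between past and future is given by $T^{\otimes j}$. Their maximal correlation is therefore at most $\|T\|_{\rm op}$.

The operator $T$ is block diagonal in the coordinates. An interval with traces of lengths $l,r\ge1$ has length $S=l+r+k-1$, and the two traces have intensities at least $w(l)$ and $w(r)$. Since $\min(l,r)\le S/2$, the Hilbert–Schmidt norm of one block gives

$$\|T\|_{\rm op}^2\le\sum_{l,r\ge1}\frac{w(S)^2}{w(l)w(r)}\le\sum_{l,r\ge1}S^{-2c-2}\le k^{-2c}.\qquad\square$$

## 3. Conclusions

When $c(1-4/q)>2$, arbitrary spectral density estimators can be aggregated at the rates known for independent data. Two least squares steps on the ordinary sample autocovariances suffice. Below this threshold, rare long bursts impose an additional price, and Theorem 1.3 gives its order.

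Several questions remain. Our bounds differ by up to a logarithm at $a=1$ and $a=2$. For $a<2$ the optimal procedures use knowledge of $c$, and for $a\le1$ of $q$ as well. We have not treated $c\le2$, optimized constants, or studied finite-sample performance.
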